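# Minimum cuts over time with finitely many intervals

Claude

*Autonomous unpublished manuscript*

## A classification for step capacities

**Abstract** The MaxFlow-MinCut Theorem of Koch, Nasrabadi, and Skutella describes a minimum cut over time by one Borel set per node. We ask whether finitely many intervals suffice when the time horizon is finite and all capacities are step functions, possibly with finitely many atoms on the arcs. Transit times are arbitrary real numbers, and storage may be forbidden.

The answer depends on two ranks over $\mathbb Q$. Finitely many intervals suffice if the capacity rates are commensurable, whatever the transit times. They also suffice if the transit times have rank at most two, whatever the rates. For every other pair of ranks there is a network in which they do not suffice. For integral rates it follows that the maximum flow value is an integer combination of the data, although a piecewise constant maximum flow need not exist.

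**Keywords** Flows Over Time · Borel Cuts · Submodularity · Interval Translation Maps

## 1 Introduction

A minimum cut explains why no more flow can be sent. For flows over time, a cut must specify the side of every node at every point in time, so it is not clear that it can be written down. In the setting of Ford and Fulkerson [8], where capacities are constant, each node needs to change sides only once. The maximum flow value is then a linear expression in the time horizon and the transit times, with integer coefficients if the capacities are integral.

For time-varying capacities, MaxFlow-MinCut theorems are due to Anderson, Nash, and Philpott [1] and Philpott [14]. Koch, Nasrabadi, and Skutella [11] prove a general version in which arc capacities are finite Borel measures and a cut assigns a Borel set to each node. Their Example 1 shows that these sets cannot be replaced by countable unions of intervals. That example uses a capacity with an atom at every rational number. It leaves open what happens for finitely described capacities, such as pipelines whose rates change finitely often, a finite timetable of shipments, and tanks at some of the nodes.

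Earlier finiteness results rely on ample storage or on commensurable transit times. Ogier [13] and Fleischer [7] treat piecewise constant capacities with zero transit times. Pullan [15] and Koch and Nasrabadi [10] obtain piecewise analytic optima and strong duality for rational transit times. Chawla and Sheridan [6] locate the switching times of a minimum cut for unlimited storage and uniform transit times. Without storage, Bläsius, Feilhauer, and Westenfelder [2] show that minimum cuts may need exponentially many intervals.

If storage is forbidden and the transit times are incommensurable, the time-expanded network can have infinite components even within a finite time horizon. We are not aware of an earlier finiteness result for cuts in this case.

**Contribution of the paper.** We consider networks with step capacities on a finite time horizon, and we allow finitely many atoms. We call a cut *elementary* if it assigns a finite union of intervals to each node. The *rank* of a set of numbers is the dimension of its span over $\mathbb Q$. The following table shows when an elementary minimum cut exists. The times at which capacities change are arbitrary real numbers.

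| | transit times of rank $\le 2$ | transit times of rank $\ge 3$ |
|---|---|---|
| rates of rank $\le 1$ | always | always |
| rates of rank $\ge 2$ | always | not always |

The main case is the first row: rational rates guarantee an elementary minimum cut for all real transit times. For integral rates we deduce that the maximum flow value is an integer combination of the data. In the positive cases we also show that, in a network without atoms or storage, a small buffer at every node has finite and integral marginal value. In our counterexample this marginal value is infinite.

The finiteness of cuts does not come from a finiteness of flows. We give a network with integral rates whose unique maximum flow switches infinitely often. Thus the remark in [2] that a piecewise constant maximum flow always exists, which is correct for rational transit times, does not extend to real ones.

Several tools come from other areas. Comparing a minimizer with its translates is standard in the theory of planelike minimizers [5], and dilation and closing are operations of mathematical morphology [16]. The main case was suggested by Imanishi's theorem, by which the finite orbits of a finite system of partial isometries of intervals form finitely many families (see [9]). Boshernitzan and Kornfeld [3] found the threshold between ranks two and three for interval translation maps. Our counterexample is a weighted matching problem built on their map, and it uses the substitution described by Bruin and Troubetzkoy [4]. Matching problems generated by isometries of intervals go back to Laczkovich [12].

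**Outline.** Section 2 fixes the model. Sections 3 to 5 deal with networks without atoms and storage. Section 3 bounds the cost of dilating a minimum cut, Section 4 treats commensurable rates, and Section 5 treats transit times of rank two. Section 6 proves the main theorem and its consequences. Section 7 contains the counterexamples, and Section 8 lists open questions. Three technical lemmas are proved in Appendix A.

## 2 Step networks

We use the model of [11]. Let $G=(V,E)$ be a finite directed graph, possibly with parallel arcs. No arc enters the source $s$ and no arc leaves the sink $t$. All other nodes are called *inner* nodes. Each arc $e$ has a transit time $\tau_e\in\mathbb R$ and a capacity $u_e$, which is a finite Borel measure. Each inner node $v$ has a storage capacity $U_v:\mathbb R\to\mathbb R_{\ge0}$. We write $\lambda$ for Lebesgue measure.

A *step function* is a nonnegative, right-continuous function with compact support that is constant between finitely many *breakpoints*. We speak of a *step network* if every $U_v$ is a step function and every $u_e$ is the sum of finitely many atoms and a measure whose density $c_e$ is a step function. The values of the functions $c_e$ are the *rates*. The breakpoints of all $c_e$ and $U_v$ and the positions of the atoms are the *event times*. A step network is *pure* if it has no atoms and all $U_v$ vanish.

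A *flow* is a family of measures $0\le x_e\le u_e$ such that

$$0\le\sum_{e\in\delta^-(v)}x_e\big((-\infty,\theta-\tau_e]\big)-\sum_{e\in\delta^+(v)}x_e\big((-\infty,\theta]\big)\le U_v(\theta)$$

for all inner nodes $v$ and all $\theta\in\mathbb R$. Its value is the total mass on the arcs leaving $s$.

For an inner node let $F_v:=\{\theta\mid U_v(\theta)>0\text{ or }U_v(\theta-)>0\}$. A *cut* is a family $S=(S_v)_{v\in V}$ of Borel sets with $S_s=\mathbb R$ and $S_t=\emptyset$ such that each $S_v\cap F_v$ is a countable union of intervals. Node $v$ is on the *source side* at the times in $S_v$ and on the *sink side* otherwise. The capacity of $S$ is

$$\operatorname{cap}(S):=\sum_{e=(v,w)}u_e\big(S_v\setminus(S_w-\tau_e)\big)+\sum_{v\text{ inner}}\ \sum_I U_v[I].\tag{1}$$

Here $I$ runs over the maximal intervals of $S_v\cap F_v$. If $\beta$ is the right endpoint of $I$, then $U_v[I]$ equals $U_v(\beta)$ for $\beta\in I$ and $U_v(\beta-)$ otherwise. We use the following result.

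**Theorem 1** ([11, Lemma 2 and Theorem 3]) *Every step network has a maximum flow and a minimum cut, and the value of the former equals the capacity of the latter.*

A set is *elementary* if it is a finite union of intervals, which may be unbounded or single points. A cut is elementary if all its sets are. Operations on cuts are applied node by node.

One might try to obtain an elementary minimum cut as a limit over rational transit times. The next example shows the obstacle: the number of intervals is unbounded even when the graph and the capacities are fixed.

*Example 1* Let $n\ge3$ be odd and $h:=1/n$. Arc $(s,v)$ has rate $1$ on $[0,1)$, arc $(w,t)$ has rate $1$ on $[1,2)$, and both have transit time $0$. Two arcs from $v$ to $w$ have rate $2$ on $[0,1)$ and transit times $1-h$ and $1+h$. There is no storage.

Divide $[0,1)$ at $v$ and $[1,2)$ at $w$ into slots $0,\dots,n-1$ of length $h$. Slot $i$ at $v$ can only send to the slots $i\pm1$ at $w$. Hence the maximum value is $(n-1)h$, and any given even slot is left unused by some maximum flow. So every minimum cut has the even slots of $v$ on the source side and those of $w$ on the sink side. The middle arcs are never saturated, so the odd slots of $v$ are on the sink side. Thus $v$ changes sides at least $n-1$ times.

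## 3 Dilation of minimum cuts

Throughout Sections 3 to 5 the network is pure. Then (1) becomes

$$\operatorname{cap}(S)=\sum_{e=(v,w)}\Big(\int_{S_v\cup(S_w-\tau_e)}c_e\,d\lambda-\int_{S_w-\tau_e}c_e\,d\lambda\Big),\tag{2}$$

and we identify cuts that differ by null sets. We fix a compact interval $H$ whose interior contains $\operatorname{supp}c_e$ and $\operatorname{supp}c_e+\tau_e$ for all $e$. The capacity does not depend on the parts of the sets $S_v$ outside $H$.

As for static cuts, $\operatorname{cap}(X\cup S)+\operatorname{cap}(X\cap S)\le\operatorname{cap}(X)+\operatorname{cap}(S)$, because this holds for each arc at each point in time. In particular,

$$\operatorname{cap}(X\cup S)\le\operatorname{cap}(X)\qquad\text{for every cut }X\text{ and every minimum cut }S.\tag{3}$$

The capacity is also continuous along monotone sequences of cuts. Hence countable unions of minimum cuts are minimum. By maximizing $\sum_v\lambda(S_v\cap H)$ and adding $\mathbb R\setminus H$ at the inner nodes, we obtain the *largest* minimum cut, which contains every other one.

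There is also a *smallest* minimum cut. To see this, exchange $s$ and $t$, and replace each arc by its reverse, with transit time $-\tau_e$ and density $c_e(\cdot-\tau_e)$. Taking complements is a capacity-preserving bijection between the cuts of the two networks. This *reversal* changes neither rank.

The capacity is invariant under shifts of time except for the effect of the breakpoints. Together with (3), this lets us dilate a minimum cut at a cost that does not depend on how fragmented it is.

For a Borel set $X$ let $\overline X$ denote the support of $\lambda|_X$. This set is closed and contains almost all of $X$. The following lemma is proved in Appendix A.

**Lemma 1** *Let $X\subseteq\mathbb R$ be a Borel set, $\eta>0$, and $Q$ a countable dense subset of $[0,\eta]$. Then $X+Q$ and $\overline X+[0,\eta]$ differ by a null set.*

Let $K$ be the sum of the total variations of the functions $c_e$.

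**Lemma 2** *Let $S$ be a minimum cut and $\varphi(\delta):=\operatorname{cap}(\overline S+[0,\delta])$. Then $\overline S$ is a minimum cut, and*

$$\varphi(\delta+\eta)\le\varphi(\delta)+K\eta\qquad\text{for all }\delta,\eta\ge0.$$

*Proof* Let $X$ be any cut and $h>0$. We have

$$\operatorname{cap}(X+h)-\operatorname{cap}(X)\le\sum_e\int|c_e(\theta+h)-c_e(\theta)|\,d\theta\le Kh.$$

By (3), the operation $X\mapsto(X+h)\cup S$ therefore increases the capacity by at most $Kh$. We apply it $2^n$ times with $h=2^{-n}\eta$, where $\eta>0$. This gives the cut

$$(X+\eta)\cup\bigcup_{0\le i<2^n}(S+i2^{-n}\eta),$$

of capacity at most $\operatorname{cap}(X)+K\eta$. These cuts increase with $n$, so Lemma 1 yields

$$\operatorname{cap}\big((X+\eta)\cup(\overline S+[0,\eta])\big)\le\operatorname{cap}(X)+K\eta.$$

For $X=\overline S+[0,\delta]$ this is the claimed inequality. For $X=S$ it reads $\varphi(\eta)\le\operatorname{cap}(S)+K\eta$. As $\eta\to0$, the cuts $\overline S+[0,\eta]$ decrease to $\overline S$. Hence $\overline S$ is minimum. □

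Consequently we can, and always do, represent the largest minimum cut by closed sets $S_v=\overline{S_v}$. By reversal, the smallest minimum cut can be represented by open sets.

## 4 Commensurable rates

A *gap* of a closed set $X\subseteq\mathbb R$ is a component of its complement. The *closing* $X^\delta$ is obtained from $X$ by filling all gaps of length at most $\delta$. Closing commutes with shifts, and $X\subseteq Y$ implies $X^\delta\subseteq Y^\delta$.

We show that a suitable closing of a minimum cut is again minimum. Dilation fills each gap from its left end at unit speed. If we follow the tangent of the resulting cost function from $\delta$ back to $0$, the gaps that are only partly filled are emptied again, while the others stay filled. The next lemma makes this precise. All derivatives are right derivatives.

**Lemma 3** *Let $X$ be closed, let $c$ be a step function, and put $\Phi(\delta):=\int_{X+[0,\delta]}c\,d\lambda$. There is $\delta_0>0$ such that $\Phi$ is continuous and concave on $[0,\delta_0]$. For $0<\delta<\delta_0$, the derivative $\Phi'(\delta)$ is a finite sum of values of $c$, and*

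$$\Phi(\delta)-\delta\Phi'(\delta)=\int_{X^\delta}c\,d\lambda.$$

*Proof* Consider the gaps $(a,b)$ of $X$ with $a>-\infty$. Only finitely many of them contain a breakpoint of $c$. So we can choose $\delta_0>0$ such that $c$ equals $c(a)$ on $(a,\min\{a+\delta_0,b\})$ for every such gap. For $0\le\delta\le\delta_0$ we get

$$\Phi(\delta)=\int_Xc\,d\lambda+\sum_{(a,b)}c(a)\min\{\delta,b-a\}.$$

The terms are concave and continuous, and the series converges uniformly. Since $c$ has compact support, only finitely many gaps with $c(a)>0$ are longer than a given $\delta>0$. Thus $\Phi'(\delta)=\sum_{b-a>\delta}c(a)$, and

$$\Phi(\delta)-\delta\Phi'(\delta)=\int_Xc\,d\lambda+\sum_{b-a\le\delta}c(a)(b-a)=\int_{X^\delta}c\,d\lambda.\qquad□$$

**Lemma 4** *If the rates of a pure step network have rank at most one, then its largest and its smallest minimum cut are elementary.*

*Proof* After scaling, the rates are integers. By reversal it suffices to treat the largest minimum cut $S$. Let $\varphi$ be as in Lemma 2.

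Dilation commutes with unions and shifts. So (2) expresses $\varphi$ as a finite signed sum of functions as in Lemma 3. Choose $\delta_0$ suitable for all of them. Then $\varphi$ is absolutely continuous on $[0,\delta_0]$, and $\varphi'$ takes integer values on $(0,\delta_0)$. By Lemma 2 these values are at most $K$. Hence $\varphi'$ *attains its maximum* over $(0,\delta_0)$ at some point $\delta$. For this $\delta$,

$$\varphi(\delta)-\varphi(0)=\int_0^\delta\varphi'\,d\lambda\le\delta\varphi'(\delta).\tag{4}$$

On the other hand, Lemma 3 gives

$$\varphi(\delta)-\delta\varphi'(\delta)=\sum_{e=(v,w)}\Big(\int_{(S_v\cup(S_w-\tau_e))^\delta}c_e\,d\lambda-\int_{S_w^\delta-\tau_e}c_e\,d\lambda\Big)\ge\operatorname{cap}(S^\delta).$$

The inequality holds because $(S_v\cup(S_w-\tau_e))^\delta$ contains $S_v^\delta\cup(S_w^\delta-\tau_e)$.

Together with (4) we obtain $\operatorname{cap}(S^\delta)\le\varphi(0)=\operatorname{cap}(S)$. So $S^\delta$ is a minimum cut. Since $S$ is the largest one, no $S_v$ has a gap of length at most $\delta$. At an inner node all gaps lie in $H$, so there are only finitely many. □

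## 5 Transit times of rank two

For arbitrary rates the slopes of $\varphi$ need not be discrete, and a different argument is required. If the transit times have rank two, the components of the time-expanded network are strips of bounded width. We find a cross-section on which the largest minimum cut is locally constant. Copies of this cross-section divide every strip into pieces of bounded size.

**Lemma 5** *If the transit times of a pure step network have rank at most two, then its largest and its smallest minimum cut are elementary.*

*Proof* Again it suffices to treat the largest minimum cut $S$. After scaling time, we can write $\tau_e=m_e+n_e\omega$ with integers $m_e,n_e$ and an irrational number $\omega$. Let $R\ge1$ be an integer with $|n_e|\le R$ for all $e$.

*The cross-section.* For $\xi\in\mathbb R$, count the triples $(v,m,n)$ such that $v$ is an inner node, $m,n\in\mathbb Z$, $0\le n<R$, and $\xi+m+n\omega\notin S_v$. This number is bounded, since $\mathbb R\setminus S_v\subseteq H$. Let it be maximal at $\xi_0$.

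The sets $S_v$ are closed. So the triples counted at $\xi_0$ are also counted at every $\xi$ in some bounded open interval $J\ni\xi_0$. By maximality no other triple is counted there. Hence each interval $J+m+n\omega$ with $0\le n<R$ is either contained in $S_v$ or disjoint from it. Let $W$ be the union of these intervals.

*The pieces.* Call a pair $(v,\theta)$ *free* if $v$ is an inner node and $\theta\in H\setminus W$. If $(v,\theta)$ is not free, then the side of $v$ is constant near $\theta$. For each arc $e=(v,w)$ and each $\theta$, we call $(v,\theta)$ and $(w,\theta+\tau_e)$ adjacent. A *piece* is a connected component of the graph induced on the free pairs.

As $\omega$ is irrational, there is $L$ such that, for every $\theta$, any $L$ consecutive terms of the sequence $(\theta+n\omega)_{n\in\mathbb Z}$ include a point of $J+\mathbb Z$. For a free pair $(v,\theta)$, choose such terms with indices $n_+\in[1,L]$ and $n_-\in(-R-L,-R]$. All times $\theta+m+n\omega$ with $n_\pm\le n<n_\pm+R$ lie in $W$. Passing to an adjacent pair changes $n$ by at most $R$. So the piece of $(v,\theta)$ only contains times $\theta+m+n\omega$ with $|n|\le L+R$.

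These times lie in $H$, which bounds $m$ as well. Thus there is a finite set $D$, independent of $(v,\theta)$, such that all pairs in or adjacent to the piece have their times in $\theta+D$.

*Local constancy.* Let $\Theta$ consist of the breakpoints of the $c_e$, the endpoints of $H$, and the boundary points of $W$ in $H$. This set is finite. Let $(v,\theta)$ be free with $\theta\notin\Theta-D$, and let $C$ be its piece.

For some $r>0$, the shifted sets $C+\eta$ with $|\eta|<r$ are pairwise disjoint pieces. We can choose $r$ so that neither the rates on their incident arcs nor the sides of their outside neighbors depend on $\eta$. Put $C_\eta:=\{(w,\vartheta)\in C\mid\vartheta+\eta\in S_w\}$. Then

$$\operatorname{cap}(S)=\int_{-r}^{r}\Psi(C_\eta)\,d\eta+\text{terms independent of the sets }C_\eta,$$

where $\Psi$ is the cut function of a fixed finite static network with inner nodes $C$.

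Let $C^*$ be the largest minimizer of $\Psi$. Since $S$ is minimum, $C_\eta$ minimizes $\Psi$ for almost all $\eta$. Since $S$ is the largest minimum cut, $C_\eta=C^*$ for almost all $\eta$. So the indicator function of $S_v$ is almost everywhere constant near each point outside the finite set $\Theta-D$. Hence $S_v$ is elementary. □

## 6 Elementary minimum cuts

We now allow atoms and storage. Where storage is available, each interval of a cut has a price, so there are only finitely many of them. We keep this part of a minimum cut fixed and choose the rest by the previous lemmas. This gives our main result.

**Theorem 2** *Every step network has a minimum cut whose sets are countable unions of intervals. If the rates have rank at most one, or the transit times have rank at most two, then it has an elementary minimum cut.*

*Proof* Let $S$ be a minimum cut and $v$ an inner node. Distinct maximal intervals of $S_v\cap F_v$ have distinct right endpoints. If such an endpoint is not a breakpoint of $U_v$, the interval contributes at least the smallest positive value of $U_v$ to (1). Hence $S_v\cap F_v$ is elementary, and so is $F_v\setminus S_v$.

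Let $M>2\sum_e\max c_e$ be an integer multiple of a positive rate, or let $M=1$ if all rates are zero. We construct a pure network $N'$ by deleting all atoms and all storage and adding two arcs of transit time $0$ for each inner node $v$. The arc $(s,v)$ has rate $M$ on $S_v\cap F_v$, and the arc $(v,t)$ has rate $M$ on $F_v\setminus S_v$. Either rank condition carries over to $N'$.

Let $S'$ be the smallest minimum cut of $N'$. By Section 3 its sets can be taken to be open. Under either rank condition they can be taken to be elementary, by Lemmas 4 and 5.

The sets $S'_v$ and $S_v$ agree almost everywhere on $F_v$. Indeed, suppose that they disagree there on sets of total measure $z>0$. Correcting $S'$ would save $Mz$ on the new arcs and cost at most $2z\sum_e\max c_e$ on the old ones. So the new arcs contribute to neither $S$ nor $S'$, and the densities $c_e$ contribute at most as much to $S'$ as to $S$.

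Now change $S'_v$ so that it agrees with $S_v$ everywhere on $F_v$ and at the finitely many times at which an atom leaves or reaches $v$. This changes a null set and preserves the form of $S'_v$. The atoms and the storage terms in (1) are now the same for $S'$ and $S$. Hence $S'$ is a minimum cut of the given network. □

The first consequence extends the form of the value in the theorem of Ford and Fulkerson.

**Corollary 1** *In a step network with integral rates, the maximum flow value is an integer linear combination of the transit times, the event times, the masses of the atoms, and the values of the storage capacities.*

*Proof* Let $\Gamma$ be the group generated by the transit times and the event times, and let $S$ be an elementary minimum cut. Apart from finitely many masses and storage values, $\operatorname{cap}(S)$ is a finite sum $\sum_in_iz_i$ with $n_i\in\mathbb Z$. Here each $z_i$ is a breakpoint or a boundary point of a set $S_v$ or $S_w-\tau_e$.

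Let $\Lambda\ne\Gamma$ be a coset of $\Gamma$. Move all boundary points of the sets $S_v$ that lie in $\Lambda$ by the same amount $\eta$. Points that coincide lie in the same coset, and $\Lambda$ contains no event time. So for small $|\eta|$ all order relations are preserved, and the atoms and storage terms do not change.

The capacity therefore changes by $\eta\sum_{z_i\in\Lambda}n_i$. Since $S$ is minimum, this sum vanishes. Hence $\sum_{z_i\in\Lambda}n_iz_i\in\Gamma$ for every coset $\Lambda$. □

The second consequence expresses the existence of an elementary minimum cut in terms of flow values. Consider a pure step network with $H=[a,b]$. Let $\operatorname{val}(\varepsilon)$ be the maximum flow value when every inner node may store $\varepsilon$ units during $[a,b)$.

**Corollary 2** *If a pure step network has an elementary minimum cut, then there is an integer $k\ge0$ such that $\operatorname{val}(\varepsilon)=\operatorname{val}(0)+k\varepsilon$ for all small $\varepsilon\ge0$. In particular, this holds under either rank condition of Theorem 2. If it has no elementary minimum cut, then $(\operatorname{val}(\varepsilon)-\operatorname{val}(0))/\varepsilon\to\infty$ as $\varepsilon\to0$.*

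*Proof* With storage $\varepsilon>0$, a cut has capacity $\operatorname{cap}(S)+\varepsilon k(S)$. Here $\operatorname{cap}$ is given by (2), and $k(S)$ counts, over all inner nodes, the maximal intervals of $S_v\cap H$ that do not contain $b$.

Let $m_k$ be the infimum of $\operatorname{cap}(S)$ subject to $k(S)\le k$. It is attained, because (2) depends continuously on the boundedly many endpoints in $H$. By Theorem 1,

$$\operatorname{val}(\varepsilon)=\min_k\,(m_k+k\varepsilon).$$

If $m_k=\operatorname{val}(0)$ for some $k$, then the least such $k$ attains this minimum for all small $\varepsilon$. Otherwise $m_k>\operatorname{val}(0)$ for every $k$, and the difference quotient tends to infinity. □

## 7 Counterexamples

We show that the rank conditions cannot be weakened. The network encodes a weighted matching problem on a graph whose vertices are points in time. We decompose this graph into finite paths, solve the problem on each path, and read off the minimum cuts.

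Let $\alpha\approx0.311$ be the root of $\alpha^3-\alpha^2-3\alpha+1=0$ in $(0,1/3)$. This polynomial is irreducible over $\mathbb Q$. Define $T:[0,1)\to[0,1)$ by

$$T(y):=\begin{cases}y-\alpha&\text{on }I_A:=[\alpha,1),\\ y+1-\alpha^2&\text{on }I_B:=[0,\alpha^2),\\ y-\alpha^2&\text{on }I_C:=[\alpha^2,\alpha).\end{cases}$$

Up to reflection, this is the map of [3]. Let $\Delta_j:=[0,\alpha^j)$, and let $T_j(y):=\alpha^jT(\alpha^{-j}y)$ on $\Delta_j$.

A point of $I_C$ returns to $\Delta_1$ in one step. For $y\in I_B$, both $Ty$ and $T^2y$ lie in $I_A$, and $T^3y=y+\alpha-\alpha^3$. This point lies in $\Delta_1$ if $y<\alpha^3$. Otherwise $T^4y=y-\alpha^3\in\Delta_1$. So $T_1$ is the first return map of $T$ to $\Delta_1$. By scaling, $T_{j+1}$ is the first return map of $T_j$ to $\Delta_{j+1}$.

Let $A_j$, $B_j$, $C_j$ be the words in the letters $A,B,C$ that list the branches of $T$ used by one step of $T_j$ from $\alpha^jI_A$, $\alpha^jI_B$, $\alpha^jI_C$. We have recovered the substitution of [4]:

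$$A_{j+1}=C_j,\qquad B_{j+1}=B_jA_j^2,\qquad C_{j+1}=B_jA_j^3.$$

Applying it twice gives

$$A_{j+2}=B_jA_j^3,\qquad B_{j+2}=B_jA_j^2C_j^2,\qquad C_{j+2}=B_jA_j^2C_j^3.\tag{5}$$

Next let

$$P_j:=\alpha^j\,[1-\alpha,\,1-\alpha^2),\qquad Q_j:=\alpha^j\,[\alpha^2-\alpha^3,\,\alpha-\alpha^2).$$

Both $P_j$ and $T_jP_j$ lie in $\alpha^jI_A$. The map $T_j^2$ translates $P_j$ onto the interval $Q_j\cup P_{j+1}$, whose upper part is $P_{j+1}$.

Start at a point of $P_0$ and make two steps of $T_0$. If they lead to $P_1$, make two steps of $T_1$, and continue in this way. The points that reach $P_j$ form half-open intervals at the upper end of $P_0$ with empty intersection. So, for some $j$, the two steps of $T_j$ lead to $Q_j$. We call the $T$-orbit traced so far, without its final point in $Q_j$, a *route of level $j$*. Its word is $A_0^2A_1^2\cdots A_j^2$. The following lemma is proved in Appendix A.

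**Lemma 6** *Almost every point of $[0,1)$ lies on exactly one route and occurs on it exactly once.*

We subdivide the steps of types $A$ and $B$. Let $X:=[0,1)\cup(I_A+1)\cup(I_B+1)$, and put $\kappa:=1+\sqrt3$ and $\rho:=2-\sqrt3$. The following table defines a map $\sigma:X\to X$ and a weight $g$ on $X$.

| interval | $I_A$ | $I_A+1$ | $I_B$ | $I_B+1$ | $I_C$ |
|---|---|---|---|---|---|
| shift $\sigma(y)-y$ | $1$ | $-1-\alpha$ | $1$ | $-\alpha^2$ | $-\alpha^2$ |
| weight $g(y)$ | $1+\kappa$ | $\kappa$ | $1$ | $1+\kappa$ | $1$ |

Thus $T=\sigma^2$ on $I_A\cup I_B$ and $T=\sigma$ on $I_C$. A letter $A$ or $B$ now stands for two consecutive vertices $y$ and $y+1$, and a letter $C$ stands for one vertex. Routes become paths of $\sigma$, and they cover almost every point of $X$ exactly once.

The pure network $N(g)$ has the nodes $s,v,w,t$ and twelve arcs:

- The arc $(s,v)$ has transit time $0$ and rate $g(y)$ at time $y\in X$.
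- The arc $(w,t)$ has transit time $0$ and rate $g(y)$ at time $y+2$, for $y\in X$.
- For each interval $I$ of the table, with shift $\gamma$, there are two *middle arcs* from $v$ to $w$. One has transit time $2+\gamma$ and rate $4$ on $I$. The other has transit time $2-\gamma$ and rate $4$ on $I+\gamma$.

All rates are zero at other times. Write $v_y$ for node $v$ at time $y$, and $w_y$ for node $w$ at time $y+2$. For each $y\in X$, the middle arcs join $v_y$ to $w_{\sigma y}$ and $v_{\sigma y}$ to $w_y$.

To construct a maximum flow, we match greedily along the routes. For consecutive vertices $y_1,\dots,y_n$ and an *input* $d_0$, define the *remainders*

$$d_k:=g(y_k)-d_{k-1}\qquad(k=1,\dots,n).$$

They depend only on $d_0$ and the word. The weights are chosen so that the remainders reproduce themselves at every second level. The proof is again in Appendix A.

**Lemma 7** *Let $j=2i$ and $d_0=\rho^i\mu$. Then the last remainder $d_n$ equals*

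- *$\rho^i(\mu-1)$ for the word $A_j$ and $0\le\mu\le1+\kappa$,*
- *$\rho^i(\mu+\kappa)$ for the word $B_j$ and $0\le\mu\le1$,*
- *$\rho^i(1-\mu)$ for the word $C_j$ and $0\le\mu\le1$.*

*In each case $d_1,\dots,d_{n-1}$ are nonnegative. They are positive if $\mu$ is less than its upper bound.*

The coefficient of $d_0$ in $d_n$ is $(-1)^n$. So for even $j$ the words $A_j$ and $B_j$ have an even number of vertices, and $C_j$ has an odd number.

**Theorem 3** *The network $N(g)$ is acyclic and has nonnegative transit times. Its rates have rank two and its transit times have rank three. None of its minimum cuts is elementary, even up to null sets. Networks without an elementary minimum cut also exist for all larger values of either rank.*

*Proof* The first two sentences are clear from the table. In the following we discard the null set of points that are connected through $\sigma$ to a point exceptional in Lemma 6.

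*Blocks.* Divide each route into *blocks*. For even $j$, each of the two factors $A_j$ is a block, which we call *strict*. For odd $j$, the factor $A_j^2=C_{j-1}^2$ is one block. Every block $y_1,\dots,y_n$ has an even number of vertices.

Take $d_0=0$ in each block. By Lemma 7 we have $d_1,\dots,d_{n-1}\ge0\ge d_n$, and in a strict block all these inequalities are strict.

*A flow.* On each block define

$$f(y_k):=d_k\quad(k\le n-2),\qquad f(y_{n-1}):=g(y_n),\qquad f(y_n):=0.$$

Then $0\le f\le1+\kappa<4$. Let $\ell(y):=f(y)+\sum_{\sigma z=y}f(z)$. Each $z$ in this sum either precedes $y$ in its block or is the last vertex of a block, where $f$ vanishes. Hence

$$\ell(y_k)=g(y_k)\quad(k\ne n-1),\qquad\ell(y_{n-1})=g(y_{n-1})+d_n\le g(y_{n-1}).$$

For each $y$, send flow at rate $f(y)$ from $v_y$ to $w_{\sigma y}$ and from $v_{\sigma y}$ to $w_y$. Send flow at rate $\ell(y)$ from $s$ to $v_y$ and from $w_y$ to $t$. This is a feasible flow of value $2\int f\,d\lambda$, and it saturates no middle arc.

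*Optimality.* Let $Z$ be the set of vertices in even positions of their blocks. Consider the cut with $S_v=X\setminus Z$ and $S_w=Z+2$. For every $y$, at least one of $y$ and $\sigma y$ lies in $Z$. So no middle arc contributes, and the capacity is $2\int_Zg\,d\lambda$.

If $f(y)>0$, then exactly one of $y$ and $\sigma y$ lies in $Z$. Therefore $\int_Zg\,d\lambda=\int_Z\ell\,d\lambda=\int f\,d\lambda$, and the flow is maximum.

*Forced sides.* Now let $S$ be any minimum cut. Almost everywhere, our flow saturates the arcs that leave the source side and vanishes on the arcs that enter it. Consider a strict block.

The arc from $s$ to $v_{y_{n-1}}$ is not saturated, so $v_{y_{n-1}}$ is on the source side. As middle arcs are not saturated, so is $w_{y_{n-2}}$. This node receives positive flow from $v_{y_{n-3}}$, which is therefore on the source side too. Continuing in this way, $v_{y_k}$ is on the source side for all odd $k$.

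Likewise, the arc from $w_{y_{n-1}}$ to $t$ is not saturated. So $w_{y_{n-1}}$ is on the sink side, and hence so are $v_{y_n}$, $v_{y_{n-2}}$, $w_{y_{n-3}}$, and so on. Thus $v_{y_k}$ is on the sink side for all even $k$.

*Oscillation.* Let $j\ge4$ be even. Each $y\in P_j$ is the first vertex of a strict block $A_j$. So $S_v$ contains almost all of the interval $P_j\subseteq\Delta_j$.

By (5), this block begins with $B_{j-4}A_{j-4}^2C_{j-4}^2$. The first four of these five factors have an odd number of vertices in total. So $T_{j-4}^4y$ is in an even position of the block. Hence the interval $T_{j-4}^4P_j\subseteq\Delta_{j-4}$ meets $S_v$ in a null set.

It follows that both $S_v$ and its complement have positive measure in every interval $(0,\varepsilon)$. No elementary set has this property.

Finally, adding arcs from $s$ to $t$ does not change the minimum cuts, and it raises either rank as desired. □

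With unit weights, the same graph shows that the main case of Theorem 2 has no counterpart for flows.

**Theorem 4** *Let $g\equiv1$ on $X$, so that the rates of $N(g)$ are integral. Then the maximum flow is unique. Its rate on one middle arc takes each of the values $0$ and $1$ on a set of positive measure in every interval $(0,\varepsilon)$.*

*Proof* Use the same blocks, and put $f:=1$ in odd positions and $f:=0$ in even positions. Then $\ell\equiv1$, so every maximum flow saturates $(s,v)$ and $(w,t)$.

Consider any maximum flow. Let $f^+(y)$ be its rate from $v_y$ to $w_{\sigma y}$, and let $f^-(y)$ be its rate from $v_{\sigma y}$ to $w_y$. Flow conservation gives, almost everywhere,

$$f^\pm(y)=1-\sum_{\sigma z=y}f^\mp(z).$$

A route of level $i$ ends with a step into $Q_i\subseteq\Delta_{i+1}$, and only routes of level greater than $i$ visit $\Delta_{i+1}$. So each $z$ in the sum precedes $y$ on its route or lies on a route of smaller level. By induction on the level, and then along the route, the equations determine $f^\pm$ almost everywhere. Hence $f^+=f^-=f$.

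As in the previous proof, $f=1$ on $P_j$ and $f=0$ on $T_{j-4}^4P_j$ for every even $j\ge4$. For large $j$ these intervals lie in $I_B$ and thus belong to the same middle arc. □

## 8 Conclusion and future work

We determined for which ranks of the rates and of the transit times a step network always has an elementary minimum cut. In particular, general Borel sets are never needed in step networks with rational rates. The results also cover transit times that change finitely often, since such an arc can be replaced by parallel arcs that are open at different times.

The proof of Lemma 4 is not effective. It gives no lower bound on $\delta$, and Example 1 shows that any such bound must depend on the transit times. We do not know whether a minimum cut can be computed exactly for integral rates and algebraic transit times and event times. The difficulty is to certify optimality, because by Theorem 4 a piecewise constant flow cannot always serve as the certificate.

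The rates in Theorem 3 are tuned to the map $T$. It remains open whether, for fixed transit times and event times, almost every choice of real rates admits an elementary minimum cut.

## A Proofs of technical lemmas

*Proof of Lemma 1* Almost all of $X$ lies in $\overline X$, and $Q$ is countable. So almost all of $X+Q$ lies in $\overline X+[0,\eta]$.

Conversely, let $\theta\in\overline X+(0,\eta)$. Then $X$ has positive measure in $(\theta-\eta,\theta)$, and hence has a density point $y$ there. Approximating $\theta-y$ by elements of $Q$, we obtain for every $r>0$

$$\lambda\big((X+Q)\cap(\theta-r,\theta+r)\big)\ge\lambda\big(X\cap(y-r,y+r)\big).$$

So $\theta$ is a density point of $X+Q$. By the Lebesgue density theorem, almost all of $\overline X+(0,\eta)$ lies in $X+Q$.

Finally, if $\theta$ lies in $\overline X+[0,\eta]$ but not in $\overline X+(0,\eta)$, then $\theta$ or $\theta-\eta$ is an endpoint of a gap of $\overline X$. There are only countably many such $\theta$. □

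*Proof of Lemma 6* Let $m(y)$ be the total number of occurrences of $y$ on routes, and let $z$ be the measure of $\{y\in[0,1)\mid m(y)\ne1\}$.

Routes of level $0$ do not visit $\Delta_1$. The visits of the other routes to $\Delta_1$ form exactly the family of all routes, scaled by $\alpha$. Hence $m(y)=m(y/\alpha)$ on $\Delta_1$. So the set $\{m\ne1\}$ has measure $\alpha z$ in $\Delta_1$ and measure $\alpha^2z$ in $\Delta_2=I_B$.

The interval $[\alpha,1)$ is the disjoint union of the five intervals

$$\begin{aligned}T^3[\alpha^3,\alpha^2)&=[\alpha,\,1-2\alpha),\\ TP_0&=[1-2\alpha,\,1-\alpha-\alpha^2),\\ T^2I_B&=[1-\alpha-\alpha^2,\,1-\alpha),\\ P_0&=[1-\alpha,\,1-\alpha^2),\\ TI_B&=[1-\alpha^2,\,1).\end{aligned}$$

A route visits $[\alpha,1)$ only with its first two points and during the excursions that follow its visits to $I_B$. Every such excursion belongs to the route in full, because a route ends with a step into $\Delta_1$. Therefore $m=1$ on $P_0\cup TP_0$. On each of the other three intervals, $m$ is a translate of its restriction to a part of $I_B$.

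This gives $z\le\alpha z+3\alpha^2z$. Since $\alpha<1/3$, we conclude that $z=0$. □

*Proof of Lemma 7* We use the identities

$$\rho(1+\kappa)=1,\qquad\kappa-2=\rho\kappa.$$

For $j=0$, the remainders are $1+\kappa-\mu$ and $\mu-1$ for the word $A$. They are $1-\mu$ and $\mu+\kappa$ for $B$, and $1-\mu$ for $C$. So the lemma holds.

Assume it for $j=2i$, and measure all remainders in units of $\rho^i$. The input at level $j+2$ is then $\rho\mu$. By (5), all three words of level $j+2$ begin with $B_jA_j^2$. For $0\le\mu\le1+\kappa$ we have $\rho\mu\le1$, and these three factors produce in turn

$$\rho\mu+\kappa,\qquad\rho\mu+\kappa-1,\qquad\rho\mu+\kappa-2=\rho(\mu+\kappa).$$

All three numbers are positive and at most $1+\kappa$, so the induction hypothesis applies to each factor. If $\mu<1+\kappa$, then every input is below its upper bound.

The word $A_{j+2}$ continues with one more factor $A_j$. It produces $\rho(\mu+\kappa)-1=\rho(\mu-1)$, as claimed.

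For $B_{j+2}$ and $C_{j+2}$ we have $\mu\le1$, and hence $\rho(\mu+\kappa)\le1$. Successive factors $C_j$ produce

$$\rho(1-\mu),\qquad\rho(\mu+\kappa),\qquad\rho(1-\mu).$$

The second number is the claimed value for $B_{j+2}$, and the third is the claimed value for $C_{j+2}$. All three lie in $[0,1]$, and they lie in $(0,1)$ if $\mu<1$. So the assertions on the intermediate remainders follow from the induction hypothesis. □
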